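\documentclass[jcp,amsmath,amssymb,nofootinbib,preprint]{revtex4-1}

\begin{document}

\title{Path entropy maximization with time-averaged transition probabilities:\\ when does the master equation follow?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Path entropy maximization is known to yield the master equation when the data are linear time averages. Here we supply a nonlinear datum that seems especially favorable to it: the time average of the transition matrix itself, set equal to $I+\epsilon Q$ for a fixed irreducible rate matrix $Q$ on $N$ states. For a short time step $\epsilon$ and a long observation, the master equation follows only when $N=2$. On every network with $N\ge3$ the maximum entropy exceeds that of the master equation by a factor whose limit is greater than one, and every maximizer is time-inhomogeneous. We compute this factor for trees, for all networks with nearly symmetric rates, and for uniform rings of any bias. For symmetric rates it is $N/2$. On a uniform ring, sustained oscillation raises the leading-order entropy exactly when the ratio of the two rates exceeds $1.343\ldots$ for $N=3$, or $1.508\ldots$ for every $N\ge4$.
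\end{abstract}

\maketitle

\section{Introduction}

A master equation asserts that transition probabilities do not change in time. Path entropy maximization~\cite{FK,review} offers a way to infer this property from data. Building on Ref.~\cite{Ge}, Lee and Press\'e~\cite{LP} obtained two results in this direction. Any constraints on occupation and transition probabilities, linear or not, lead to a Markov process. Linear constraints on time averages, imposed for a long time, lead moreover to a time-homogeneous one. The linear theory is now well understood through the transfer matrix and its relation to large deviations~\cite{Monthus,CT}.

The simplest nonlinear constraint falls between these two results. Suppose the transition probabilities of an ensemble are measured at each time step and only their time averages are reported. Exactly one master equation fits these data. We ask: is it the model of maximum path entropy? We are not aware of earlier work on this question.

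We answer it for every fixed irreducible network, in the regime of short time steps and long observations.
1) With two states the answer is yes. The relative entropy of any maximizer from the master equation stays bounded however long the observation.
2) With three or more states the answer is no, whatever the rates.
3) There are only two possibilities. Either the maximum is reached, to leading order, by a finite succession of two-state steady states, or the occupation probabilities of every maximizer oscillate, in the sense that their total variation grows linearly with the duration.
4) We find the leading-order maximum for trees, for nearly symmetric rates on any graph, and for uniform rings. For the rings we locate the exact boundary between the two possibilities.

The closest mathematical work concerns the gain of entrainment: can modulating rates about fixed means increase a flux? There is no gain for a single site~\cite{Sadeghi,AlRadhawi} or for the ribosome flow model~\cite{MM}. For general master equations the effect vanishes at first order in the modulation~\cite{Katz}, and weakly driven Markov oscillators have been treated at second order~\cite{TK}. Our question leads to a related problem, but it requires the global optimum over modulations of any shape and amplitude, in systems where the gain is positive.

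\section{Time-averaged transition probabilities: definitions and notations}

Consider paths $(i_0,\dots,i_T)$ on $N\ge2$ states. Write $p_t(i)$ for the occupation probabilities and $P_t(i,j)$ for the transition probabilities from time $t$ to $t+1$. Fix an irreducible rate matrix $Q$, with off-diagonal entries $q_{ij}$ and stationary distribution $\pi$. An \emph{edge} is an ordered pair with $q_{ij}>0$. We maximize the entropy $H$ of the path distribution subject to
\begin{equation}
\frac1T\sum_{t=0}^{T-1}P_t=K\equiv I+\epsilon Q. \label{con}
\end{equation}
In terms of the duration $\tau=\epsilon T$, this says that $\sum_tP_t(i,j)=\tau q_{ij}$ for $i\ne j$. When $p_t(i)=0$, row $i$ of $P_t$ may be any probability vector.\footnote{This convention makes the maximum attained and does not change its value. Mixing a little of $\pi$ into $p_0$, and a little of $K$ into every $P_t$, preserves Eq.~(\ref{con}) and makes all occupations positive.}

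The chain rule gives
\begin{equation}
H\le-\sum_ip_0(i)\log p_0(i)-\sum_{t,i,j}p_t(i)P_t(i,j)\log P_t(i,j),
\end{equation}
with equality exactly for Markov chains. As in Ref.~\cite{LP}, we therefore need only consider Markov chains. The maximum $H_{\max}$ exists by compactness.

By \emph{the limit} we mean $\epsilon\to0$ and $\tau\to\infty$, at any relative speed, with $Q$ fixed. The letter $c$ denotes positive constants. These and the constants in $O(\cdot)$ depend only on $Q$ unless stated otherwise. We put $L=\log(1/\epsilon)$.

The master equation is the model $P_t=K$. Its entropy rate is
\begin{equation}
h=\epsilon\,[AL+O(1)],\qquad A=\sum_{i\ne j}\pi_iq_{ij}. \label{h}
\end{equation}
In any model, a row with exit probability $a$ has entropy at most $aL+N\epsilon$. This is Gibbs' inequality with weight $1$ on the diagonal entry and $\epsilon$ on the others. If $J$ is the expected number of jumps, it follows that
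\begin{equation}
H\le LJ+N\tau+\log N. \label{HJ}
\end{equation}

\section{Derivation of the master equation for two states}

Let $N=2$ and let $\epsilon$ be small. Write $k_i$ and $u_i$ for the exit probabilities from state $i$ under $K$ and $P_t$, suppressing the index $t$. Set
\[
\delta_i=p_i-\pi_i,\qquad x_i=p_iu_i,\qquad f=\pi_1k_1=\pi_2k_2 .
\]
Let $D_i$ be the relative entropy of row $i$ of $P_t$ from row $i$ of $K$. Then ${\cal D}=\sum_{t,i}p_iD_i$ is the relative entropy of the whole path distribution from the master equation with the same initial condition.

Define $\ell_i=\log[(1-k_i)/k_i]$ and $\nu_i=-k_i^{-1}\log(1-k_i)=1+O(\epsilon)$. One step contributes $\sum_i(x_i\ell_i+p_i\nu_ik_i-p_iD_i)$ to $H$. Also $h=2f\Lambda$, where $\Lambda=\frac12\sum_i(\ell_i+\nu_i)=L+O(1)$.

Since $|\sum_t(x_1-x_2)|\le1$, we may replace the $\ell_i$ by the numbers $2\Lambda\pi_i-\nu_i$, which have the same sum, with total error $O(L)$. Now $x_i=\pi_iu_i+\delta_iu_i$, and the constraint gives $\sum_t\pi_iu_i=Tf$. Hence
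\[
H=Th+O(L)+\sum_{t,i}\left[2\Lambda\pi_i\delta_iu_i+\nu_i\delta_i(k_i-u_i)-p_iD_i\right].
\]
Next, $\sum_i\pi_i\delta_iu_i=\delta_1(x_1-x_2)-\sum_i\delta_i^2u_i$. Each step lowers $\delta_1$ by $x_1-x_2$, so $2\delta_1(x_1-x_2)-(x_1-x_2)^2$ is the decrease of $\delta_1^2$, and its sum telescopes. We obtain
\begin{equation}
H=Th+O(L)+\sum_t\left[\Lambda(x_1-x_2)^2+R_1+R_2\right], \label{two}
\end{equation}
where $R_i=\nu_i\delta_i(k_i-u_i)-2\Lambda\delta_i^2u_i-p_iD_i$.

We now show that each bracket is at most $-c\sum_ip_iD_i$. Let $b_i=\sqrt{k_i}-\sqrt{u_i}$. Then
\[
\delta_i(k_i-u_i)=\delta_ib_i^2+2\delta_ib_i\sqrt{u_i}\le(p_i-\pi_i/2)b_i^2+2\delta_i^2u_i/\pi_i .
\]
Relative entropy dominates the squared Hellinger distance, so $b_i^2\le D_i$. For small $\epsilon$ it follows that
\begin{align}
R_i&\le(p_i-\pi_i/3)b_i^2-\Lambda\delta_i^2u_i-p_iD_i \label{R1}\\
&\le-\frac{\pi_i}{4}p_iD_i-\frac{\pi_i}{12}b_i^2-\Lambda\delta_i^2u_i. \label{R2}
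\end{align}
If $x_1,x_2\le\Lambda^{-2}$, we use $\sqrt{x_i}-\sqrt f=(\sqrt{p_i}-\sqrt{\pi_i})\sqrt{u_i}-\sqrt{\pi_i}\,b_i$ to get
\[
\Lambda(x_1-x_2)^2\le\frac4\Lambda(\sqrt{x_1}-\sqrt{x_2})^2\le\frac{16}\Lambda\sum_i\left(\pi_ib_i^2+\delta_i^2u_i/\pi_i\right).
\]
The last two terms of Eq.~(\ref{R2}) absorb this.

Otherwise we may suppose that $x_1\ge x_2$ and $x_1>\Lambda^{-2}$. Then $u_1>\Lambda^{-2}$, so $b_1^2\le u_1$ and
$D_1\ge u_1\log(u_1/k_1)-u_1\ge(1-o(1))\Lambda u_1$. Moreover $(x_1-x_2)^2\le p_1^2u_1$ and $p_1^2-\delta_1^2\le(1-\pi_2^2)p_1$. Equation~(\ref{R1}) gives
\[
\Lambda(x_1-x_2)^2+R_1\le-(\pi_2^2-o(1))\,p_1D_1,
\]
and Eq.~(\ref{R2}) handles $R_2$.

Thus $H\le Th+O(L)-c{\cal D}$ for every model, whereas the stationary master equation has $H\ge Th$.

\emph{For $N=2$, all sufficiently small $\epsilon$ and all $T$, we have $H_{\max}=Th+O(L)$, and every maximizer has ${\cal D}=O(L)$ uniformly in $T$.}

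The corresponding statement for the flux is known~\cite{Sadeghi,AlRadhawi}, and a quadratic function of the occupations is telescoped in a similar way in Ref.~\cite{MM}.

\section{Derivation of the maximum path entropy for short time steps}

Equation~(\ref{HJ}) suggests that entropy is maximized by maximizing the number of jumps. However, a jump carries entropy of order $L$ only if its timing is uncertain. We therefore distinguish two operations on a probability vector, whose entries we call masses.

A \emph{leak} of exposure $x$ along the edge $i\to j$ moves a fraction $1-e^{-x}$ of the mass at $i$ to $j$. It \emph{spends} $x$ on that edge and \emph{earns} the mass moved.

A \emph{kick} at $i$ moves fractions $a_j$ of the mass at $i$ along the edges $i\to j$, where $\sum_ja_j\le1$. It spends $a_j$ on $i\to j$ and earns nothing.

A \emph{protocol} is an initial vector followed by finitely many operations. It is \emph{closed} if it returns to that vector. Let $W(w)$ be the supremum of the earnings of protocols that spend at most $wq_{ij}$ on each edge. This function is nondecreasing and at most $w\sum_{i\ne j}q_{ij}$.

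Any vector can be steered to any other by at most $2N$ kicks: collect the mass at one state along an inward spanning tree, then distribute it along an outward one. Hence $W(w+w'+w_0)\ge W(w)+W(w')$ for a constant $w_0$. By Fekete's lemma,
\begin{equation}
S=\lim_{w\to\infty}W(w)/w
\end{equation}
exists, and closed protocols suffice to approach it. Steering also permits \emph{time sharing}. If finitely many closed protocols, repeated at given frequencies per unit $w$, together spend at most $Q$, then their combined earning rate is at most $S$.

We first bound $H_{\max}$ from above. Take any model and fix $0<\eta<1$. Call a row of $P_t$ fast if its exit probability exceeds $\eta$, and slow otherwise. By Eq.~(\ref{con}) there are $O(\tau/\eta)$ fast rows, each of entropy at most $\log N$.

Reproduce step $t$ by visiting the states in turn and moving the masses $p_t(i)P_t(i,j)$. Use a kick for a fast row and successive leaks for a slow row. When its turn comes, state $i$ holds at least $p_t(i)$, and during its leaks it holds at least $(1-\eta)p_t(i)$. So we spend at most $P_t(i,j)/(1-\eta)$ on $i\to j$, and we earn the expected number of jumps from slow rows. The bound on row entropies now gives
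\[
H_{\max}\le L\,W\!\left(\tau/(1-\eta)\right)+O(\tau/\eta)+\log N .
\]

Conversely, fix a closed protocol with $n$ operations that spends at most $wQ$ and earns $E$. Repeat it $\lfloor\tau/w\rfloor$ times. Realize a kick in one step, and a leak in $M=\lfloor w/(2n\epsilon)\rfloor$ steps of transition probability $1-e^{-x/M}\le x/M$. Each unit of leaked mass then contributes at least $\log(M/x)=L-O(1)$ to $H$, with a constant depending on the protocol.

This uses at most $T/2$ steps and at most $\tau q_{ij}$ of each sum in Eq.~(\ref{con}). Spread what remains of these sums evenly over the remaining steps, which is possible for small $\epsilon$. The resulting model has $H\ge(E/w-o(1))\tau L$.

Letting $\eta\to0$ and $E/w\to S$, we conclude that \emph{for every irreducible $Q$, in the limit,}
\begin{equation}
\frac{H_{\max}}{\tau L}\to S,\qquad \frac{H_{\max}}{Th}\to\frac SA. \label{limit}
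\end{equation}
By Eq.~(\ref{HJ}), every maximizer also has
\begin{equation}
J\ge(S-o(1))\,\tau. \label{JS}
\end{equation}

\section{Loss of time-homogeneity with three or more states}

Consider a simple directed cycle $C$ of length $n\ge2$, with rates $r_e$ on its edges. In its steady state the jump rate is $A_C(r)=n/\sum_er_e^{-1}$, read as zero if a rate vanishes. This function is continuous, concave and homogeneous of degree one, and hence superadditive.

For positive rates, compare this steady state with a traveling packet. Place a background mass $d_e=s/[\exp(sr_e)-1]$ at the source of each edge $e$, and add a packet of mass $s$ at one state. A leak of exposure $sr_e$ moves exactly the packet across $e$. The total mass is
\[
Z=s+\sum_ed_e=\sum_er_e^{-1}-\left(\frac n2-1\right)s+O(s^2).
\]
After all masses are divided by $Z$, one lap is a closed protocol that spends $sr_e$ on $e$ and earns $ns/Z$. At frequency $1/s$ it earns $n/Z$. This tends to $A_C(r)$ as $s\to0$, and for $n\ge3$ it is strictly larger when $s$ is small.

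Let $B$ be the maximum of $\sum_CA_C(r^C)$ over all splittings $\sum_Cr^C\le Q$ of the rates among simple cycles. The best splitting into cycles of length two gives
\begin{equation}
S_2=\sum_{i<j}\frac{2q_{ij}q_{ji}}{q_{ij}+q_{ji}},
\end{equation}
where unlinked pairs are omitted. Time sharing shows that $S\ge B\ge S_2$. It also shows that $S>B$ if an optimal splitting has a positive contribution from a longer cycle. Therefore
\begin{equation}
\text{either}\quad S=B=S_2\quad\text{or}\quad S>B\ge S_2. \label{alt}
\end{equation}

Now decompose the stationary flux into simple cycles~\cite{Kal}, writing $\pi_iq_{ij}=\sum_{C\ni(i,j)}f_C$ with $f_C>0$. The splitting $r^C_{ij}=f_C/\pi_i$ gives
\begin{equation}
B\ge\sum_C\frac{|C|f_C}{\pi(C)}\ge\sum_C|C|f_C=A, \label{BA}
\end{equation}
where $\pi(C)$ is the stationary probability of the states on $C$. If $S=A$, then $S=B$ and this splitting is optimal, so it contains only cycles of length two. For $N\ge3$ these have $\pi(C)<1$, which makes Eq.~(\ref{BA}) strict. This contradiction shows that $S>A$.

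To see what this means for the maximizers, define
\[
\Delta=\sum_t\sum_{i\ne j}p_t(i)\,|P_t(i,j)-K_{ij}|,\qquad V=\sum_{t,i}|p_{t+1}(i)-p_t(i)|.
\]
Rows of empty states do not contribute to $\Delta$. By irreducibility there is a vector $g$ with $\sum_{j\ne i}q_{ij}(1+g_j-g_i)=A$ for all $i$. The mean of $g$ telescopes along the process, so
\[
J+O(1)=\sum_t\sum_{i\ne j}p_t(i)P_t(i,j)(1+g_j-g_i)=\tau A+O(\Delta).
\]
Comparing with Eq.~(\ref{JS}) gives the following result.

\emph{For every irreducible $Q$ with $N\ge3$ we have $S>A$. For small $\epsilon$ and large $\tau$, every maximizer has $\Delta\ge c\tau$.}

It remains to interpret Eq.~(\ref{alt}). Suppose a sequence of models has $V=o(\tau)$. Partition the probability simplex into finitely many cells $z$, on each of which every coordinate varies by at most $\eta$. Let $u_i^z$ be the supremum of the $i$th coordinate on $z$, so that $\sum_iu^z_i\le1+N\eta$. Any subsequence has a further subsequence along which the limits
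\[
f^z_{ij}=\lim\frac1\tau\sum_{t:\,p_t\in z}p_t(i)P_t(i,j),\qquad
q^z_{ij}=\lim\frac1\tau\sum_{t:\,p_t\in z}P_t(i,j)
\]
exist for $i\ne j$. They satisfy $f^z_{ij}\le u^z_iq^z_{ij}$ and $\sum_zq^z_{ij}=q_{ij}$.

The net change of any occupation over any set of steps is at most $V$. Each $f^z$ therefore has equal inflow and outflow at every state, and decomposes into cycles with weights $f^z_C$. The rates $f_C^z/u_i^z$, summed over $z$ and $C$, do not exceed $Q$. Arguing as in Eq.~(\ref{BA}), and using superadditivity to combine the cells, we find $\lim J/\tau\le(1+N\eta)B$. Thus $V=o(\tau)$ implies $J\le(B+o(1))\tau$. If $S>B$, Eq.~(\ref{JS}) excludes this for maximizers.

On the other hand, $S_2$ can be reached with $V=O(1)$. Divide half the steps equally among the pairs linked in both directions. During the period assigned to $\{i,j\}$, hold the system in the steady state of that pair, with constant transition probabilities that sum to $(\tau-w_1)q_{ij}$ and $(\tau-w_1)q_{ji}$. The constant $w_1$ reserves enough for a bounded number of steering kicks. Finally, for each $i$, spend what is left of row $i$ while all the mass rests at another state. This model has $H=(S_2+o(1))\tau L$.

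\emph{In summary, if $S=S_2$, a finite succession of two-state steady states reaches the maximum entropy to leading order. If $S>S_2$, every maximizer has $V\ge c\tau$ for small $\epsilon$ and large $\tau$.}

The second case does not require the data to violate detailed balance. Put
\[
\theta_{ij}=q_{ji}/(q_{ij}+q_{ji}),
\]
so that $\partial S_2/\partial q_{ij}=2\theta_{ij}^2$ and $S_2=\sum2\theta_{ij}^2q_{ij}$, summed over edges. Take a cycle of $n\ge3$ two-way links and divert to it the small rates $\eta/\theta_{ij}$. This gains $\eta n/\sum_C\theta_{ij}$ and loses $2\eta\sum_C\theta_{ij}+O(\eta^2)$. Hence $S>S_2$ whenever $2(\sum_C\theta_{ij})^2<n$. Under detailed balance $\theta_{ij}=\pi_i/(\pi_i+\pi_j)$, and a triangle with $\pi\propto(1,10,100)$ satisfies this inequality.

\section{Exact solution for trees and for nearly symmetric rates}

Upper bounds on $S$ come from assigning a Lagrange multiplier $\lambda_{ij}$ to each edge. To treat leaks and kicks together, choose continuous nonincreasing functions $\alpha_{ij}$ on $[0,1]$ such that
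\begin{equation}
\alpha_{ij}(y)\le\frac{\lambda_{ij}}y-1,\qquad\int_0^y\alpha_{ij}\le\lambda_{ij}\qquad(0<y\le1). \label{cert}
\end{equation}
A \emph{transfer} moves any available amount of mass along one edge. If it lowers the mass at its source from $m$ to $d$, we give it the \emph{cost} $\int_d^m\alpha_{ij}$.

A leak of exposure $x$ is a transfer whose cost is at most $\lambda_{ij}x$ minus its earnings. A kick from mass $y$, with $a=\sum_ja_j$, can be divided into many equal rounds of transfers. As the number of rounds grows, the cost tends to
\[
\sum_j\frac{a_j}a\int_{(1-a)y}^y\alpha_{ij}\le\sum_ja_j\int_0^y\alpha_{ij}\le\sum_j\lambda_{ij}a_j .
\]
Consequently, \emph{if the total costs of all finite sequences of transfers have a common lower bound, then}
\begin{equation}
S\le\sum_{i\ne j}\lambda_{ij}q_{ij}. \label{dual}
\end{equation}
In this section we take $\lambda_{ij}=2\theta_{ij}^2$, for which the right side is $S_2$.

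Suppose first that the underlying undirected graph is a tree. The functions $\alpha_{ij}(y)=4\theta_{ij}-2y-1$ satisfy Eq.~(\ref{cert}), because $4\theta y-2y^2\le2\theta^2$ and $y^2\le y$. Let $z$ be the total mass on the side of $i$ when the link $\{i,j\}$ is cut. A transfer $i\to j$ lowers $z$ and costs at least $\alpha_{ij}(z)$ per unit mass. A transfer $j\to i$ raises $z$ and costs at least $\alpha_{ji}(1-z)=-\alpha_{ij}(z)$ per unit mass. No other transfer changes $z$. The total cost on this link is thus at least the integral of $\alpha_{ij}$ from the final to the initial value of $z$, which is bounded.

For graphs with cycles we use
\begin{equation}
\alpha_\lambda(y)=\min(\lambda/y,\,e)-1,\qquad
\phi_\lambda(y)=\int_0^y\alpha_\lambda=
\begin{cases}(e-1)y,&y\le\lambda/e,\\ \lambda\log(y/\lambda)+2\lambda-y,&y\ge\lambda/e.\end{cases} \label{alpha}
\end{equation}
The maximum of $\phi_\lambda$ is $\phi_\lambda(\lambda)=\lambda$, so Eq.~(\ref{cert}) holds.

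Suppose that $\kappa_{ij}=4\theta_{ij}-2=-\kappa_{ji}$ satisfies $|\kappa_{ij}|\le\kappa$ on all edges, with $\kappa$ small. Fix a smooth function $\chi$ equal to $0$ below $0.4$ and to $1$ above $0.45$. Define
\[
\Phi(p)=\frac12\sum_ip_i^2+U(p),\qquad U(p)=\sum_{\text{links }\{i,j\}}\frac{\kappa_{ij}}2(p_j-p_i)\chi(p_i)\chi(p_j).
\]
We claim that each transfer costs at least the increase of $\Phi$, which bounds the total cost below. For a transfer $i\to j$, we need $\sigma=\alpha_{\lambda_{ij}}(p_i)+p_i-p_j$ to be at least $U'=(\partial_j-\partial_i)U$.

At most two states have mass $0.4$ or more. So at most one term of $U$ contributes, and $U'=O(\kappa)$ with an absolute constant. If $p_i\le\lambda_{ij}/e$, then $\sigma\ge e-2$, which suffices. Otherwise
\[
\sigma=\kappa_{ij}+2(p_i-\theta_{ij})^2/p_i+(1-p_i-p_j).
\]
When $p_i,p_j>0.45$ we have $U'=\kappa_{ij}\le\sigma$. In the remaining case, either $|p_i-\frac12|\ge0.025$ or $1-p_i-p_j\ge0.025$. Then $\sigma$ exceeds a positive absolute constant for small $\kappa$, and the claim follows.

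\emph{Thus $S=S_2$ on every tree. There is also an absolute constant $\rho>1$ such that $S=S_2$ on every irreducible network with $q_{ij}\le\rho\,q_{ji}$ for all $i\ne j$.}

For symmetric rates, $S_2=\sum_{i<j}q_{ij}$ and $A=(2/N)\sum_{i<j}q_{ij}$. The entropy ratio in Eq.~(\ref{limit}) is then exactly $N/2$, whatever the graph.

\section{Derivation of the oscillation threshold on a ring}

Consider a ring of $N\ge3$ states with forward rate $q_+>0$ and backward rate $0\le q_-\le q_+$. Put $G_N(x)=x+Nx/(e^x-1)$, and let $\gamma_*\approx3.1462$ be the root greater than one of $\gamma=2+\log\gamma$. Define
\begin{equation}
\gamma_3=\min_{x>0}G_3(x)\approx2.7456,\qquad\gamma_N=\gamma_*\quad(N\ge4).
\end{equation}

There is a closed protocol, which we call the \emph{clock}, that spends equally on the forward edges and earns $1/\gamma_N$ per unit spent. For $N=3$ it is the traveling packet of Section V, whose ratio of spending to earnings at exposure $x$ is $G_3(x)$. For $N\ge4$, start with all the mass at one state, apply a leak of exposure $\log\gamma_*$, and kick the remainder forward. Repeat at the next state. Each stage spends $1+\log\gamma_*=\gamma_*-1$ and earns $1-1/\gamma_*$.

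We show in four steps that the optimum shares time between the clock and two-state steady states. Steps 1 and 2 prove that \emph{sequences of forward transfers, with cost function $\alpha=\alpha_\lambda$ and $\lambda=1/\gamma_N$, have total cost bounded below.} Step 3 adds backward transfers, and step 4 evaluates $S$. We write $\phi=\phi_\lambda$.

\emph{1) Forward transfers can be put in cyclic order.}
It suffices to treat $N=3$ and $N=4$. On a larger ring, select four consecutive edges and merge the states in each arc between them. The transfers on these edges form a sequence on a ring of four states. Its source masses are no smaller, so its cost is no larger. Summing over the $N$ selections counts each original transfer four times and gives the bound.

We may also suppose that all the mass starts at state $1$, since any initial vector can be prepared from there by $N-1$ transfers of bounded cost. Fix a bound on the number of transfers. By compactness there is a sequence of least cost. Choose one with the fewest transfers, say $\ell$. Each of them moves a positive mass.

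Consider two successive transfers out of a state $i$. If no transfer out of $i-1$ lies between them, advance the second and merge it with the first. Their combined cost is unchanged, and the intervening transfers out of $i+1$ become no more costly. If no transfer out of $i+1$ lies between them, postpone the first and merge it with the second. Its source mass can only increase, and no other cost changes. Either change is feasible and would contradict our choice.\footnote{These two merging rules are weighted versions of the defining relations of Hecke--Kiselman monoids~\cite{GM}.}

Transfers out of neighboring states therefore alternate. Since the mass starts at state $1$, their order must be $1,2,\dots,N,1,2,\dots$. Let the $n$th transfer lower its source from $m_n$ to $d_n$, and set $d_n=0$ for $n\le0$. Then
\begin{equation}
m_n=1-\sum_{j=1}^{N-1}d_{n-j},\qquad\text{cost}=\sum_{n=1}^\ell[\phi(m_n)-\phi(d_n)]. \label{sweep}
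\end{equation}
The $d_n$ may be varied subject only to $0\le d_n\le m_n$. At our minimum, $d_n<m_n$ for $1\le n\le\ell$.

\emph{2) Cyclic sequences do not beat the clock.}
We first show that $m_n\ge1/N$ for $N\le n\le\ell-N$. Raising $d_{n-1}$ slightly cannot lower the cost, so
\begin{equation}
\alpha(d_{n-1})+\sum_{j=0}^{N-2}\alpha(m_{n+j})\le0. \label{first}
\end{equation}
Whenever $y+y'\le1$ we have $\alpha(y)+\alpha(y')\ge4\lambda-2$. This follows from $1/y+1/y'\ge4$ unless an argument is below $\lambda/e$, in which case the sum is at least $e-2>0>4\lambda-2$. Apply it to $d_{n-1}+m_{n+1}\le1$, and for $N=4$ use also $\alpha(m_{n+2})\ge\lambda-1$. Since $\lambda>0.31$, Eq.~(\ref{first}) gives $\alpha(m_n)\le3-5\lambda<e-1$. Hence $m_n>\lambda/e$.

If $m_n<1/N$, then $d_k>m_n$ for some $n-N<k<n$, and this $d_k$ can be varied in both directions. The terms $\phi(m_n)-\phi(d_k)$ have second derivative $\lambda/d_k^2-\lambda/m_n^2<0$ with respect to $d_k$. All other terms of the cost are concave in $d_k$. This is impossible at a minimum, so $m_n\ge1/N$.

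Since $\phi$ is concave and bounded, Jensen's inequality applied to each group of $N-1$ consecutive $d$'s gives
\[
\text{cost}\ge\sum_{n=N}^{\ell-N}F(m_n)-O(1),\qquad F(m)=\phi(m)-\phi\!\left(\frac{1-m}{N-1}\right),
\]
uniformly in $\ell$. It remains to check that $F\ge0$ on $[1/N,1]$.

Clearly $F(1/N)=0$. For $m>1/N$, put $d=(1-m)/(N-1)$. If $d\ge\lambda/e$ and $x=\log(m/d)$, then
\[
F(m)=(m-d)\,[\lambda G_N(x)-1]\ge0.
\]
For $N=3$ this is the definition of $\gamma_3$, and for $N=4$ it holds because $G_4>\gamma_*$.\footnote{The function $G_4$ is convex, with $G_4(3/2)>3.22$ and $-0.07<G_4'(3/2)<0<G_4'(2)$. Its minimum therefore exceeds $3.18$.} On the remaining interval $0\le d\le\lambda/e$, the term $\phi(d)$ is linear, so $F$ is concave. We have just checked one endpoint. At the other, $F(1)=\lambda(2+\log\gamma_N-\gamma_N)\ge0$, because $1<\gamma_N\le\gamma_*$. This proves the bound for forward transfers.

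\emph{3) Backward transfers can be moved to the beginning.}
Take any $\theta$ with $(2\gamma_N)^{-1/2}\le\theta\le\frac12$. Use the multipliers $\lambda=2\theta^2$ on forward edges and $\mu=2(1-\theta)^2$ on backward edges. Note that $\lambda\le\frac12$ and $\lambda+\mu\ge1$. The forward bound still holds, since $\alpha=\alpha_\lambda$ is nondecreasing in $\lambda$. On backward edges use the cost function
\[
\beta=\alpha+\omega,\qquad\omega(y)=\max\left\{0,\;2-\frac\lambda{\bar y(1-\bar y)}\right\},\qquad\bar y=\max(y,\tfrac12).
\]
The function $\omega$ is continuous, nonnegative and nonincreasing.

We check Eq.~(\ref{cert}) for $\beta$. For $y\le\frac12$ we have $\omega=2-4\lambda\le(1-2\lambda)/y$, so $\beta\le(1-\lambda)/y-1\le\mu/y-1$. For $y\ge\frac12$,
\[
\beta(y)=\max\{\lambda/y-1,\;1-\lambda/(1-y)\}\le\mu/y-1,
\]
because $\lambda\le\mu$ and $\lambda/(1-y)+\mu/y\ge(\sqrt\lambda+\sqrt\mu)^2=2$. On $[\frac12,1-\lambda]$ we have $\beta(y)=-\alpha(1-y)$, which vanishes at $1-\lambda$. The largest value of $\int_0^y\beta$ is therefore
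\[
\phi(\tfrac12)+(1-2\lambda)-[\phi(\tfrac12)-\phi(\lambda)]=1-\lambda\le\mu .
\]

We also have
\begin{equation}
\alpha(y)+\beta(y')\ge0\qquad\text{if }y+y'\le1. \label{cancel}
\end{equation}
By monotonicity it is enough to take $y=1-y'$. If either argument is below $\lambda/e$, the sum is at least $e-2$. Otherwise $\alpha(y)+\alpha(y')=\lambda/(yy')-2\ge-\omega(y')$.

Now suppose a forward transfer is immediately followed by a backward one. If they use the same link, replace them by their net transfer. The retraced part had nonnegative cost by Eq.~(\ref{cancel}). If they leave the same state, exchange them. The total integral of $\alpha$ is unchanged, and that of $\omega$ does not increase, since it is now taken at higher masses. In every other case, neither transfer affects the source of the other, and they can be exchanged at no cost.

Each change reduces the number of pairs in which a forward transfer precedes a backward one. We thus arrive, without raising the cost, at a backward sequence followed by a forward sequence. Since $\beta\ge\alpha$, the bound of steps 1 and 2 applies to both. Equation~(\ref{dual}) gives
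\begin{equation}
S\le2N[\theta^2q_++(1-\theta)^2q_-]. \label{ringup}
\end{equation}

\emph{4) The bound is attained.}
Over all real $\theta$, the right side of Eq.~(\ref{ringup}) has its unique minimum $S_2$ at $\theta=q_-/(q_++q_-)$. If this value lies in the allowed range, then $S=S_2$.

Otherwise take $\theta=(2\gamma_N)^{-1/2}$ and $q'=q_-(1-\theta)/\theta<q_+$. Assign the rates $q'$ and $q_-$ to cycles of length two, which yield $2N[\theta^2q'+(1-\theta)^2q_-]$. Assign the remaining forward rate to the clock, which yields $N(q_+-q')/\gamma_N=2N\theta^2(q_+-q')$. The sum equals the right side of Eq.~(\ref{ringup}).

\emph{In summary, on a uniform ring with $N\ge3$ and $q_+\ge q_-$,}
\begin{equation}
S=2N[\theta^2q_++(1-\theta)^2q_-],\qquad\theta=\max\left\{\frac{q_-}{q_++q_-},\frac1{\sqrt{2\gamma_N}}\right\},
\end{equation}
\emph{whereas $A=q_++q_-$. The oscillating case $S>S_2$ occurs exactly when}
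\begin{equation}
\frac{q_+}{q_-}>\sqrt{2\gamma_N}-1=\begin{cases}1.343\ldots,&N=3,\\1.508\ldots,&N\ge4.\end{cases}
\end{equation}
This includes the one-way ring $q_-=0$, for which $S/A=N/\gamma_N$.

\section{Discussion}

The two conclusions of Lee and Press\'e~\cite{LP} have different ranges of validity. The Markov property survives nonlinear constraints. Time-homogeneity does not, even for first-order data that treat all times alike and that a master equation reproduces exactly. A longer observation does not restore it, because the entropy excess grows in proportion to the duration.

The outcome depends on how transition probabilities are averaged. Equation~(\ref{con}) fixes a mean of ratios. Pooling the counts before dividing would instead impose the linear constraint $\sum_tp_t(i)P_t(i,j)=K_{ij}\sum_tp_t(i)$. In that case $\sum_tp_t(K-I)=p_T-p_0$, so $\sum_tp_t=T\pi+O(1/\epsilon)$ and $H=Th+O(L)-{\cal D}$. The master equation then follows for every $N$. Under Eq.~(\ref{con}), a model can gain entropy by opening each exit when its state is well populated. With two states and a short time step, the resulting depletion outweighs the gain. A third state lets the model concentrate on one link at a time, or carry a packet around a cycle.

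For $N\ge3$ our formulas give the entropy to leading order in $\log(1/\epsilon)$. We have not shown that the exact maximizers are periodic above the ring threshold, or that they are free of oscillation below it. The best constant $\rho$ in Section VI is also open. The triangle shows that it cannot exceed $1.343\ldots$, and it would be interesting to know whether any network oscillates at a smaller bias.

\begin{thebibliography}{99}
\bibitem{FK} A. A. Filyukov and V. Ya. Karpov, J. Eng. Phys. {\bf 13}, 416 (1967).
\bibitem{review} P. D. Dixit \emph{et al.}, Maximum Caliber: a general variational principle for dynamical systems, arXiv:1711.03450.
\bibitem{Ge} H. Ge, S. Press\'e, K. Ghosh, and K. A. Dill, Markov processes follow from the principle of Maximum Caliber, arXiv:1106.4212.
\bibitem{LP} J. Lee and S. Press\'e, A derivation of the master equation from path entropy maximization, arXiv:1206.1416.
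\bibitem{Monthus} C. Monthus, J. Stat. Mech. P03008 (2011).
\bibitem{CT} R. Chetrite and H. Touchette, Variational and optimal control representations of conditioned and driven processes, arXiv:1506.05291.
\bibitem{Sadeghi} M. Sadeghi, M. A. Al-Radhawi, M. Margaliot, and E. D. Sontag, No switching policy is optimal for a positive linear system with a bottleneck entrance, IEEE Control Syst. Lett. {\bf 3}, 889 (2019).
\bibitem{AlRadhawi} M. A. Al-Radhawi, M. Margaliot, and E. D. Sontag, Maximizing average throughput in oscillatory biochemical synthesis systems: an optimal control approach, R. Soc. Open Sci. {\bf 8}, 210878 (2021).
\bibitem{MM} R. Massas and M. Margaliot, On the cost of entrainment in protein translation, arXiv:2607.25435.
\bibitem{Katz} R. Katz, T. Kriecherbauer, L. Gr\"une, and M. Margaliot, SIAM J. Control Optim. {\bf 62}, 2723 (2024); arXiv:2307.03568.
\bibitem{TK} R. T\"onjes and H. Kori, Synchronization of weakly perturbed Markov chain oscillators, arXiv:1108.3690.
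\bibitem{Kal} S. L. Kalpazidou, \emph{Cycle Representations of Markov Processes}, 2nd ed. (Springer, 2006).
\bibitem{GM} O. Ganyushkin and V. Mazorchuk, On Kiselman quotients of 0-Hecke monoids, Int. Electron. J. Algebra {\bf 10}, 174 (2011).
\end{thebibliography}

\end{document}
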